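# Minimax Forgetting-Factor Regret for Online Zero-Sum Games without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the Nash equilibrium (NE) of a drifting zero-sum game can be tracked with one gradient per round. The payoffs are $L$-smooth and convex-concave with modulus $\mu\ge0$ on a set of diameter $D$, and consecutive payoffs differ by at most $\delta$. We prove that the dimension-free minimax tracking error, measured by the Frank–Wolfe gap or its normalized forgetting-factor regret, is

$$\Theta\Big(D\sqrt{L\delta}\,\log\big(1+\min\{L/\mu,\sqrt{LD^2/\delta}\}\big)\Big).$$

The upper bound is attained at every round after a transient by an uncoupled optimistic method whose memory decays as a power law. It requires no strong convexity, interior equilibrium, weak coupling, or bound on the motion of the NE. The lower bound applies to every randomized first-order algorithm and shows that the logarithm is necessary. For the duality gap and the saddle gap, the same method is optimal up to logarithmic factors. With only $L$ known, its forgetting-factor regret vanishes whenever the payoff variation does.

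**Index Terms:** Online zero-sum games, forgetting-factor regret, equilibrium tracking, last-iterate guarantees, oracle lower bounds.

## I. Introduction

In a two-player zero-sum game, $x\in\mathcal X$ is chosen to minimize a convex-concave payoff and $y\in\mathcal Y$ to maximize it. For a fixed smooth payoff, anchored gradient methods make the current pair an $O(1/t)$-equilibrium [2], [3], and this rate is optimal in high dimension [4]. In an online game, the payoff $f_t$ changes while the players learn, and they see only first-order information at the pair they play.

Most guarantees for online games concern a sum over all rounds. Examples are cumulative gaps in bilinear games [5], [6] and convex-concave games [7], [8], and cumulative distances to the NE under strong monotonicity or contraction [9], [10]. Guarantees for the current iterate are known in more structured settings, such as periodic or convergent bilinear games [11] and single-agent minimization [12].

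A small average does not exclude poor play at infinitely many rounds. Liu, Yan, Mei and Zhao [1] therefore proposed the forgetting-factor regret

$$\sum_{t=1}^T\rho^{T-t}\big(f_t(x_t,y_t^*)-f_t(x_t^*,y_t)\big),\qquad \rho\in(0,1),\tag{1}$$

where $(x_t^*,y_t^*)$ is an NE of $f_t$. They bound it for three algorithms, assuming strongly convex-strongly concave payoffs and interior equilibria. Their bounds involve the motion of the NE and, for their Frank–Wolfe method, the payoff variation

$$F_t^{\sup}=\max_{\mathcal X\times\mathcal Y}|f_t-f_{t-1}|.$$

The latter is also a standard measure in nonstationary optimization [13]. They leave open how to weaken strong convexity. Doing so affects both the metric and the measure of variation.

*Example:* Let $\mathcal X=\mathcal Y=[-1,1]$. For $f_t=xy$, the sum (1) vanishes for every sequence of plays, although the duality gap is $|x_t|+|y_t|$. For $f_t=(-1)^t\delta x/2$, the NE jumps across the domain at every round, although $F_t^{\sup}=\delta$ and every pair is a $\delta$-equilibrium.

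We therefore use gaps that dominate the summand of (1), and restrict only $F_t^{\sup}$. Two questions arise:

- (i) Does $F_t^{\sup}\to0$ alone permit vanishing forgetting-factor regret in all smooth convex-concave games?
- (ii) If $F_t^{\sup}\le\delta$, what is the smallest regret that any algorithm can guarantee?

Our answers consist of three results.

- **Tracking without curvature.** One algorithm, with a constant step size and knowledge of $L$ only, answers (i) affirmatively.
- **The minimax order.** For the Frank–Wolfe gap, we answer (ii) up to absolute constants, simultaneously in $L,\mu,D,\delta$. Strong convexity affects only a logarithm.
- **Near-optimality for the original regret.** For (1) and for the duality gap, the optimal normalized regret is $\min\{L\delta/\mu,\ D\sqrt{L\delta}\}$ up to logarithmic factors.

Several ingredients come from earlier work. The algorithm combines the optimistic step [14], [15] with Mann-type averaging of the whole past [16]. The weights $1/(\tau(\tau+1))$ also appear in the last-iterate analysis of [17]. We handle projection errors as in [19]. The main estimate adapts the modulus-of-continuity method that Kiselev, Nazarov and Volberg developed for the quasi-geostrophic equation [18]. The lower bound uses bilinear chains [4], random rotations [20], and the spectrum of the prefix-sum matrix, which also underlies lower bounds for private continual counting [21].

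Section II sets up the problem. Sections III and IV give the algorithm and the lower bound, and Section V concludes. Proofs are collected in the appendices.

*Notation.* The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Projection onto $\mathcal Z$ is $\mathcal P_{\mathcal Z}$. Logarithms are natural, and $c,C>0$ denote absolute constants that may change between occurrences.

## II. Problem Formulation

Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$, and $G_t=(\nabla_xf_t,-\nabla_yf_t)$. At round $t=0,1,\ldots$, an algorithm selects $z_t\in\mathcal Z$ using its earlier observations and possibly private randomness. It then observes $f_t(z_t)$ and $r_t=G_t(z_t)$.

**Definition 1 (Gaps and regrets).** Fix any NE $(x_t^*,y_t^*)$ of $f_t$. The saddle, duality and Frank–Wolfe gaps are

$$
\begin{aligned}
g_t^{\rm S}&=f_t(x_t,y_t^*)-f_t(x_t^*,y_t),\\
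g_t^{\rm D}&=\max_{y\in\mathcal Y}f_t(x_t,y)-\min_{x\in\mathcal X}f_t(x,y_t),\\
g_t^{\rm FW}&=\max_{z\in\mathcal Z}\langle r_t,z_t-z\rangle.
\end{aligned}
$$

For $\bullet\in\{\mathrm S,\mathrm D,\mathrm{FW}\}$, set $\operatorname{Reg}_T^\bullet=\sum_{t=1}^T\rho^{T-t}g_t^\bullet$.

Thus $\operatorname{Reg}_T^{\rm S}$ is (1), and $g_t^{\rm FW}$ is the observable gap computed in [1, Algorithm 2]. Convexity-concavity gives $0\le g_t^{\rm S}\le g_t^{\rm D}\le g_t^{\rm FW}$.

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are nonempty, compact and convex, and $\mathcal Z$ has diameter at most $D$.

**Assumption 2.** For some $L>0$ and $\mu\in[0,L]$, every $f_t$ is differentiable, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, and $G_t$ is $L$-Lipschitz on $\mathcal Z$.

The case $\mu=0$ is ordinary convexity-concavity. For $0<\delta\le LD^2$, put

$$\kappa=L/\mu\in[1,\infty],\qquad \Lambda=LD^2/\delta,\qquad N=\min\{\kappa,\sqrt\Lambda\},\qquad \ell=\log(1+N).$$

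The first lemma contains everything that the upper bound uses about payoff variation.

**Lemma 1.** Let Assumptions 1–2 hold, let $s<t$, and suppose $F_i^{\sup}\le\delta$ for $s<i\le t$. For all $z,z'\in\mathcal Z$,

$$\langle G_t(z)-G_s(z'),z-z'\rangle\ge\mu\|z-z'\|^2-2\delta(t-s),\tag{2}$$

$$|\langle G_t(z)-G_{t-1}(z),z'-z\rangle|\le2\delta+L\|z'-z\|^2.\tag{3}$$

The second lemma drives the lower bound. Let $\mathcal H$ be the Euclidean space of arrays $(x_{i,k})$ with $1\le i\le n$ and $0\le k<3n$. With the convention $x_{i,3n}=0$, define

$$(Sx)_{i,k}=x_{i,k+1},\qquad (Ex)_i=x_{i,0},\qquad (Jx)_i=\sum_kx_{i,k}.$$

**Lemma 2.** If a subspace $V\subset\mathcal H$ satisfies $SV\subset V$, then $\|J|_V\|_F^2=\dim V$.

*Proof of Lemmas 1–2:* See Appendix B.

Lemma 2 is a finite-dimensional form of a familiar property of backward-shift-invariant spaces. Here it expresses that one gradient cannot advance many independent subproblems at once.

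## III. A First-Order Online Algorithm

For a parameter $\theta\in(0,1/2]$, define

$$k_\tau=\frac{\theta}{\tau}+\frac{1-\theta}{\tau^{3/2}},\qquad w_\tau=k_\tau-k_{\tau+1},\qquad\tau\ge1.\tag{4}$$

The weights $w_\tau$ are positive and sum to one.

**Algorithm 1: Optimistic Descent-Ascent with Power-Law Forgetting**

1. **Initialization:** Set $\lambda=1/3000$ and $\alpha=\lambda/L$. Play any $z_0\in\mathcal Z$ and observe $r_0$. Put $u_t=z_0$ for $t\le0$.
2. **For** $t=1,2,\ldots$:
   - form the center $c_t=\sum_{\tau\ge1}w_\tau u_{t-\tau}=k_tz_0+\sum_{\tau<t}w_\tau u_{t-\tau}$;
   - play $z_t=\mathcal P_{\mathcal Z}(c_t-\alpha r_{t-1})$ and observe $r_t$;
   - store $u_t=\mathcal P_{\mathcal Z}(c_t-\alpha r_t)$.

**Remark 1.** Each player uses only its own gradients and history. The choice $c_t=u_{t-1}$ would give the usual optimistic method. Since $1/\tau=\int_0^1q^{\tau-1}dq$, the memory (4) mixes exponential forgetting over all time scales. The numerical constants are not optimized.

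Set

$$\Psi=(1+\theta\ell)\sqrt{\ell/\theta},\qquad K=\lambda^{-1}\sqrt{200\Lambda\ell/\theta},\qquad T_0=\Lambda/N+K(3+\theta\log K).$$

**Theorem 1.** Let Assumptions 1–2 hold and run Algorithm 1. Suppose that $t_0\ge0$, $t\ge t_0+T_0$, and $F_i^{\sup}\le\delta$ for $t_0<i\le t$. Then

$$g_t^{\rm FW}\le C\big(D\sqrt{L\delta}\,\Psi+\delta\Psi^2\big),\qquad g_t^{\rm D}\le C\kappa\delta\Psi^2.\tag{5}$$

Consequently, the following hold for every $\rho\in(0,1)$.

(a) If $F_t^{\sup}\le\delta$ for all large $t$ and $\theta=1/(2+\ell)$, then

$$\limsup_{T\to\infty}\operatorname{Reg}_T^{\rm FW}\le\frac{CD\sqrt{L\delta}\,\ell}{1-\rho},\qquad \limsup_{T\to\infty}\operatorname{Reg}_T^{\rm D}\le\frac{C\min\{D\sqrt{L\delta}\,\ell,\ \kappa\delta\ell^2\}}{1-\rho}.$$

(b) For any fixed $\theta$, if $F_t^{\sup}\to0$, then all three regrets tend to zero.

*Proof:* See Appendix C.

**Remark 2.** With $\theta=1/2$, the algorithm uses only $L$, and (5) holds for all $\delta$ simultaneously with $\Psi=O(\ell^{3/2})$. The theorem can always be applied with $\mu=0$, which gives a transient of $O(\sqrt\Lambda\log^{3/2}(1+\Lambda))$ rounds. For a fixed game, optimizing over $\delta$ gives the last-iterate rate $O(LD^2\log^3t/t)$.

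**Remark 3.** When $\mu>0$, (2) bounds each move of the NE by $\sqrt{2\delta/\mu}$. Substituting this into [1, Theorem 1] gives a bound of order $\sqrt\delta$ on (1), whereas Theorem 1(a) is linear in $\delta$. On the other hand, [1, Theorem 1] also covers rapidly changing payoffs with slowly moving equilibria, which we do not treat.

## IV. A Lower Bound for All First-Order Algorithms

**Theorem 2.** Let $L,\mu,D,\delta$ satisfy $N\ge5$. There is a dimension $d$ for which the following holds when $\mathcal X=\mathcal Y$ is the centered ball of radius $D/3$ in $\mathbb R^d$.

For every algorithm, possibly randomized, there is a fixed payoff sequence satisfying Assumption 2 and $F_t^{\sup}\le\delta$ such that, almost surely, for every $\rho\in(0,1)$,

$$\limsup_{T\to\infty}\operatorname{Reg}_T^{\rm FW}\ge cH_\rho D\sqrt{L\delta}\,\ell,\qquad \limsup_{T\to\infty}\operatorname{Reg}_T^{\rm S}\ge cH_\rho\,\delta N,\tag{6}$$

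where $H_\rho=\min\{N,(1-\rho)^{-1}\}$. The same bounds hold for the individual gaps with $H_\rho$ replaced by $1$. Every payoff in the sequence has a unique NE.

*Proof:* See Appendix D.

Let $\mathcal V^\bullet$ be the minimax value of $\mathbb E\limsup_T(1-\rho)\operatorname{Reg}_T^\bullet$ under $F_t^{\sup}\le\delta$, maximized over all dimensions and strategy sets satisfying Assumption 1. The two theorems give the following.

**Corollary 1.** If $N\ge5$ and $\rho\le1-1/N$, then

$$\mathcal V^{\rm FW}=\Theta\big(D\sqrt{L\delta}\,\ell\big),\qquad c\,\delta N\le\mathcal V^{\rm S}\le\mathcal V^{\rm D}\le C\delta N\ell^2.$$

For $\mu=0$, the last factor $\ell^2$ improves to $\ell$.

## V. Conclusion

Vanishing payoff variation suffices for equilibrium tracking in every smooth convex-concave game. Under persistent variation, power-law forgetting attains the minimax Frank–Wolfe gap, including an unavoidable logarithm.

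Three questions remain open. The exact logarithmic factors for the saddle and duality gaps are not determined here. Theorem 2 uses a very large dimension, so better rates may be possible in fixed dimension. Finally, Algorithm 1 stores its whole history, and we do not know the least memory needed for the optimal rate.

## Appendix A. Auxiliary Lemmas

**Lemma A1.** The $k\times k$ lower triangular matrix $A$ of ones satisfies $\|A\|_*\ge(k/\pi)\log(k+1)$.

*Proof:* The matrix $A^{-\top}A^{-1}$ is tridiagonal, with diagonal $(2,\ldots,2,1)$ and off-diagonal entries $-1$. For $\phi_i=(2i-1)\pi/(2k+1)$, $1\le i\le k$, the vector $(\sin j\phi_i)_{j=1}^k$ is an eigenvector with eigenvalue $4\sin^2(\phi_i/2)$. The singular values of $A$ are therefore $1/(2\sin(\phi_i/2))\ge k/(\pi i)$. Sum over $i$. ∎

**Lemma A2.** Let $\psi_1,\ldots,\psi_m$ be $C^1$ functions on $\mathcal E\times\mathcal E$, where $\mathcal E$ is a Euclidean space. Let $U:\mathcal E\to\mathbb R^d$ be a uniformly random linear isometry. At round $s$, an algorithm chooses $x_s,y_s$ of norm at most $R$ and observes the value and gradient of $\psi_s(U^\top\cdot,U^\top\cdot)$ there.

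Let $P_s\subset\mathcal E$ be the span of the two partial gradients of $\psi_r$ at $(U^\top x_r,U^\top y_r)$ over all $r<s$. For every $\sigma>0$, if $d$ is large enough in terms of $\sigma,R,m,\dim\mathcal E$, then with probability at least $1/2$,

$$\operatorname{dist}(U^\top x_s,P_s)\le\sigma,\qquad\operatorname{dist}(U^\top y_s,P_s)\le\sigma\qquad\text{for all }s\le m.$$

*Proof:* Condition on the algorithm's randomness. List $x_1,y_1,x_2,\ldots$ as $v_1,\ldots,v_{2m}$. If $v_i$ belongs to round $s$, let $Q_i=UP_s+\operatorname{span}\{v_k:k<i\}$. Let $o_i$ be the normalized component of $v_i$ orthogonal to $Q_i$, or zero if that component vanishes. The nonzero $o_i$ are orthonormal.

Condition further on the vectors $U^\top v_k$, $k<i$, and on $U|_{P_s}$. These data determine $v_i$, $Q_i$ and $o_i$. They are successive linear observations of $U$, each chosen from the earlier ones, so $U$ is conditionally uniform among the isometries consistent with them. This law is invariant under rotations of $\mathbb R^d$ that fix $Q_i$ pointwise. Since $\dim Q_i\le4m$,

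$$\mathbb E\|U^\top o_i\|^2\le\frac{\dim\mathcal E}{d-4m}.$$

Thus $\epsilon^2=\sum_i\|U^\top o_i\|^2$ tends to zero in probability as $d\to\infty$, uniformly over algorithms.

By induction, $v_i=Up+o$ with $p\in P_s$ and $o\in\operatorname{span}\{o_k:k\le i\}$. We have $\|U^\top o\|\le\epsilon\|o\|$. For $\epsilon<1$, also $R\ge\|(I-UU^\top)o\|\ge\sqrt{1-\epsilon^2}\|o\|$. Hence $\|U^\top v_i-p\|\le R\epsilon/\sqrt{1-\epsilon^2}$. ∎

## Appendix B. Proofs of the Lemmas in Section II

*Proof of Lemma 1:* Assumption 2 gives

$$f_t(x,y')-f_t(x',y)\le\langle G_t(z),z-z'\rangle-\tfrac\mu2\|z-z'\|^2.\tag{7}$$

Add the same inequality for $f_s$ with $z,z'$ exchanged. The left sides sum to at least $-2\delta(t-s)$, which proves (2).

The function $\varphi=f_t-f_{t-1}$ has a $2L$-Lipschitz gradient. Expanding separately in $x$ and $y$ shows that the inner product in (3) differs from $\varphi(x',y)-\varphi(x,y')$ by at most $L\|z'-z\|^2$. Since $|\varphi|\le\delta$, (3) follows. ∎

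*Proof of Lemma 2:* The restriction $S|_V$ is nilpotent, so $Q=(I-S|_V)^{-1}$ has trace $\dim V$. For $v\in V$, put $x=Qv$. Since $J(I-S)=E$ and $Sx=x-v$,

$$\|Jv\|^2=\|Ex\|^2=\|x\|^2-\|Sx\|^2=2\langle Qv,v\rangle-\|v\|^2.$$

Sum over an orthonormal basis of $V$. ∎

## Appendix C. Proof of Theorem 1

We show that the stored points eventually satisfy $\|u_t-u_{t-h}\|\le2\omega(h)$ at all lags $h$, for a suitable concave function $\omega$. Define

$$B=\frac{200\delta}{\theta L},\qquad M=\sqrt{B\ell},\qquad\omega_1(h)=h\sqrt{B\log(1+N/h)},\qquad\omega(h)=\omega_1(h)+M\sqrt h,$$

with $\omega(0)=0$, and put

$$\Delta(h)=\sum_{\tau=1}^hw_\tau\big[2\omega(h)-\omega(h+\tau)-\omega(h-\tau)\big].$$

Note that $M^2\ge B\log2\ge256\delta/L$ and $K=DM/(\alpha\delta)$.

**Lemma A3.** The function $\omega$ is increasing and concave. For $h\ge1$,

$$M\le\omega(h)\le2Mh,\qquad\omega(h)^2\ge(\log2)Bh\min\{h,N\}\ge\frac{256D^2}{\Lambda}h\min\{h,N\}.\tag{8}$$

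Moreover,

$$\sum_{\tau\ge1}w_\tau\omega(\tau)\le CM(1+\theta\ell),\tag{9}$$

and every integer $h\ge1$ with $\omega(h)\le D$ satisfies

$$\omega(h)\Delta(h)+\alpha\mu\,\omega(h)^2>80\alpha\delta h+1280\lambda^2M^2.\tag{10}$$

*Proof:* Monotonicity follows from that of $h\log(1+N/h)$. The bounds (8) follow from the definition and $\log(1+p)\ge\min\{p,1\}\log2$. For $\chi(p)=\sqrt{\log(1+p)}$, differentiation gives $-\chi\chi''\ge1/(2(1+p)^2)$. Since $\omega_1(h)=\sqrt B\,h\chi(N/h)$,

$$-\omega_1(h)\omega_1''(h)\ge\frac{BN^2}{2(N+h)^2}.\tag{11}$$

In particular, $\omega$ is concave.

For (9), use $w_\tau\le\theta\tau^{-2}+\frac32\tau^{-5/2}$ and $\omega(\tau)\le\min\{2M\tau,\ 3M\sqrt{N\tau}\}$. The sum is at most

$$3M\sum_{\tau\ge1}\tau^{-3/2}+2\theta M\sum_{\tau\le N}\tau^{-1}+3\theta M\sqrt N\sum_{\tau>N}\tau^{-3/2}\le CM(1+\theta\ell).$$

To prove (10), first suppose $h\le N$. By (11), on $(0,h]$ we have

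$$-\omega''\ge b_h:=\frac{B}{8\omega(h)}+\frac{M}{4h^{3/2}}.$$

Comparison with the tangent at $h$ shows that the bracket defining $\Delta(h)$ is at least $b_h\tau^2/2$. Also, (4) gives $w_\tau\tau^2\ge\theta/2+1/(4\sqrt\tau)$. Hence $\Delta(h)\ge\frac12b_h(\theta h/2+\sqrt h/4)$, and

$$\omega(h)\Delta(h)\ge\frac{\theta Bh}{32}+\frac{B\sqrt h}{64}+\frac{M\omega(h)}{32h}.$$

Now $M\omega(h)/h\ge B\log(1+N/h)$, and $\sqrt h+\log(1+N/h)\ge\log(h+N)\ge\ell$. Therefore

$$\omega(h)\Delta(h)\ge\frac{200\,\delta h}{32L}+\frac{M^2}{64},$$

which implies (10).

Next suppose $h>N$. If $N=\sqrt\Lambda$, then (8) contradicts $\omega(h)\le D$. Thus $N=\kappa$, and (8) gives $\alpha\mu\,\omega(h)^2\ge(\log2)\lambda Bh$. Since $\alpha\delta\le\lambda B/400$ and $M^2\le Bh$, the right side of (10) is at most $(1/5+1280\lambda)\lambda Bh<0.63\lambda Bh$. ∎

We now prove the theorem. Relabel $t_0$ as time $0$, and call the terminal round $t_1$. About the past, we use only that $z_0$ and all $u_t$, $t\le0$, lie in $\mathcal Z$.

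**Step 1: Projection errors.** For $1\le t\le t_1$, put

$$p_t=c_t-u_t,\qquad v_t=u_t-z_t,\qquad e_t=\langle p_t-\alpha r_t,v_t\rangle,\qquad q_t=e_t+\|v_t\|^2.$$

Also set $v_0=u_0-z_0$. The vector $p_t-\alpha r_t$ is normal to $\mathcal Z$ at $u_t$. Hence $e_t\ge0$ and

$$\alpha\langle r_t,z_t-z\rangle\le\langle p_t,z_t-z\rangle+e_t\qquad(z\in\mathcal Z).\tag{12}$$

The other projection gives $\langle c_t-\alpha r_{t-1}-z_t,v_t\rangle\le0$, so $q_t\le-\alpha\langle r_t-r_{t-1},v_t\rangle$. By (3) and the Lipschitz property of $G_{t-1}$,

$$q_t\le2\alpha\delta+2\lambda\|v_t\|^2+\lambda\|v_t\|\big(\|u_t-u_{t-1}\|+\|v_{t-1}\|\big).$$

Using $\lambda\|v_t\|b\le q_t/4+\lambda^2b^2$ and $2\lambda\le1/4$, we obtain

$$q_t\le4\alpha\delta+2\lambda^2\big(\|u_t-u_{t-1}\|+\|v_{t-1}\|\big)^2.\tag{13}$$

**Step 2: An extremal pair.** Let $\Gamma\ge1$ be the smallest number such that

$$\|u_t-u_{t-h}\|\le A_t\omega(h),\qquad A_t:=\Gamma(1+T_0/t),\tag{14}$$

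for all $1\le t\le t_1$ and $h\ge1$. Note that $A_t\le A_s\le(t/s)A_t$ for $1\le s\le t$.

Since $T_0\ge\Lambda/N\ge\sqrt\Lambda$, we have $\|v_0\|\le D\le A_1M$. Whenever $\|v_{t-1}\|\le2A_tM$, (13) and (14) give

$$q_t\le4\alpha\delta+32\lambda^2A_t^2M^2\le A_t^2M^2.\tag{15}$$

This implies $\|v_t\|\le2A_{t+1}M$, so (15) holds for all $1\le t\le t_1$ by induction.

We claim that $\Gamma=1$. Suppose otherwise. Since $\omega(h)\to\infty$ and $\mathcal Z$ is bounded, equality holds in (14) for some $(t,h)$. Write

$$s=t-h,\qquad A=A_t,\qquad a=u_t-u_s,\qquad b=c_t-c_s.$$

Then $\|a\|=A\omega(h)\le D$, so $\omega(h)\le D\min\{1,t/T_0\}$. If $h\le N$, (8) yields $h\le t\sqrt\Lambda/(16T_0)$. If $h>N$, it yields $h\le t\Lambda/(256NT_0)$. In both cases $h\le t/2$. Thus $s\ge1$, the vector $b$ is defined, and $A_s\le2A$.

**Step 3: Approximate monotonicity.** Add (12) at time $t$ with $z=z_s$ to (12) at time $s$ with $z=z_t$, and apply (2). With $v=v_t-v_s$,

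$$\langle a-b,a-v\rangle+\alpha\mu\|a-v\|^2\le2\alpha\delta h+e_t+e_s.$$

Completing a square gives $\langle a-b,a-v\rangle\ge\|a\|^2-\|(a+b)/2\|^2-\|v\|^2$. Also $\|a-v\|^2\ge\|a\|^2/2-\|v\|^2$ and $\alpha\mu\le1$. Together with (15), these inequalities yield

$$
\begin{aligned}
\|a\|^2-\Big\|\frac{a+b}2\Big\|^2+\frac{\alpha\mu}2\|a\|^2
&\le2\alpha\delta h+4(q_t+q_s)\\
&\le A^2\big(34\alpha\delta h+640\lambda^2M^2\big).
\end{aligned}\tag{16}
$$

**Step 4: The effect of memory.** Write $b=\sum_\tau w_\tau a_\tau$, where $a_\tau=u_{t-\tau}-u_{s-\tau}$. For $\tau\le h$, pair the four endpoints differently:

$$a+a_\tau=(u_t-u_{s-\tau})+(u_{t-\tau}-u_s).$$

These differences have lags $h+\tau$ and $h-\tau$. For $\tau\le t/2$, we also have $(A_{t-\tau}-A)\omega(h)\le2D\tau/t$. Applying (14), and the diameter bound when $\tau>t/2$, gives

$$
\|a+a_\tau\|\le
\begin{cases}
A[\omega(h+\tau)+\omega(h-\tau)]+2D\tau/t,&\tau\le h,\\
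2\|a\|+2D\tau/t,&h<\tau\le t/2,\\
2\|a\|+D,&\tau>t/2.
\end{cases}
$$

Moreover, $\sum_\tau w_\tau\min\{\tau,t\}=\sum_{\tau\le t}k_\tau\le3+\theta\log t$. Averaging therefore yields

$$\Big\|\frac{a+b}2\Big\|\le\|a\|-\frac{A\Delta(h)}2+\xi,\qquad\xi:=\frac{D(3+\theta\log t)}t.\tag{17}$$

Since $K\log t\le K\log K+t$, we have $K(3+\theta\log t)\le T_0+t$. Thus $\xi\le A\alpha\delta/M\le\|a\|$, and (8) gives $\|a\|\xi\le2A^2\alpha\delta h$. Also $0\le A\Delta(h)/2\le\|a\|$. Squaring (17), we find

$$\|a\|^2-\Big\|\frac{a+b}2\Big\|^2\ge\frac{\|a\|A\Delta(h)}2-3\|a\|\xi\ge A^2\Big(\frac{\omega(h)\Delta(h)}2-6\alpha\delta h\Big).$$

Combined with (16), this contradicts (10). Hence $\Gamma=1$.

**Step 5: The gaps.** At $t=t_1\ge T_0$, we have $A_t\le2$. By (9), (14) and (15),

$$\frac{\|p_t\|}\alpha\le\frac2\alpha\sum_\tau w_\tau\omega(\tau)\le C\sqrt{L\delta}\,\Psi,\qquad\frac{e_t}\alpha\le C\delta\Psi^2.$$

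Inequality (12) gives $g_t^{\rm FW}\le(D\|p_t\|+e_t)/\alpha$. For $\mu>0$, (7) and (12) give $g_t^{\rm D}\le\|p_t\|^2/(2\mu\alpha^2)+e_t/\alpha$. This proves (5).

For each gap, $\limsup_T\operatorname{Reg}_T^\bullet\le(1-\rho)^{-1}\limsup_tg_t^\bullet$. If $\theta=1/(2+\ell)$, then $\Psi\le4\ell$. Since $\ell\le\sqrt\Lambda$, also $\delta\ell^2\le D\sqrt{L\delta}\,\ell$, and (a) follows.

For (b), (5) eventually applies for every $\delta\in(0,LD^2]$. With $\theta$ fixed, its first bound tends to zero as $\delta\downarrow0$. ∎

## Appendix D. Proof of Theorem 2

Put $n=\lfloor N/5\rfloor$, $R=D/3$ and $a=\sqrt{\delta/L}$. Then

$$n\ge N/10,\qquad na\le R,\qquad L/(5n)\ge\mu.$$

Use $\mathcal H,S,E,J$ from Section II. Each row of an array represents one subproblem. The construction activates one new subproblem per round.

**Step 1: The payoffs.** Define

$$h_1(v)=\frac{v^2}2-av,\qquad h_0(v)=h_1(v)+\int_0^v(a-|w|)_+\,dw.$$

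Both functions are convex with $2$-Lipschitz derivatives. Moreover, $h_0'(0)=0$ and $|h_0-h_1|\le a^2/2$. For $x,y\in\mathcal H$ and $0\le j\le n$, let

$$\varphi_j(x,y)=\langle y,(I-S)x\rangle+\sum_{i\le j}h_1(x_{i,0})+\sum_{i>j}h_0(x_{i,0}).$$

An *epoch* is a sequence $\beta_s\varphi_{j_s}$, $s=1,\ldots,m$, with three phases:

1. $j_s=0$, and $\beta_s$ increases from $0$ to $1$.
2. In $n$ *active rounds*, $\beta_s=1$ and $j_s=1,\ldots,n$.
3. $j_s=n$, and $\beta_s$ decreases to $0$.

Choose the increments of $\beta_s$ so small that consecutive functions differ by at most $a^2$ when $\|x\|,\|y\|\le R$. The length $m$ does not depend on $d$.

Let $\mathcal E=\mathcal H\oplus\mathbb R^{2m}$, and let $\xi_s,\xi_s'$, $1\le s\le m$, be an orthonormal basis of the second summand. Extend $\varphi_j$ to $\mathcal E\times\mathcal E$ by ignoring that summand. With $\iota=\min\{a/40,a^2/R\}$, set

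$$\psi_s(x,y)=\beta_s\varphi_{j_s}(x,y)+\iota\langle\xi_s,x\rangle+\iota\langle\xi_s',y\rangle.$$

The small linear terms keep successive gradients quantitatively linearly independent.

Repeat the epoch forever, drawing a new independent uniform isometry $U:\mathcal E\to\mathbb R^d$ each time. The payoff at round $s$ of an epoch is

$$f_s(x,y)=\frac L5\Big[\frac{\|x\|^2-\|y\|^2}{2n}+\psi_s(U^\top x,U^\top y)\Big].\tag{18}$$

It is strongly convex-strongly concave with modulus $L/(5n)\ge\mu$, so its NE is unique. Its gradient operator has Lipschitz constant at most $(L/5)(1+2+2)=L$. Consecutive payoffs, including those at epoch boundaries, differ by at most $(L/5)(a^2+4\iota R)\le\delta$.

**Step 2: What the algorithm can reach.** Fix an epoch and condition on everything before it. Starting from $V_0=\{0\}$, let $\hat x_j,\hat y_j$ be the orthogonal projections of $U^\top x,U^\top y$ onto $V_{j-1}$, where $(x,y)$ is played in active round $j$. Set

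$$V_j=V_{j-1}+\operatorname{span}\{e_{j,0},S^\top\hat y_j\}\subset\mathcal H,$$

where $e_{j,0}$ is a coordinate array.

Inductively, arrays in $V_j$ vanish whenever $i>j$ or $k\ge j$. In particular, $SS^\top\hat y_j=\hat y_j$. Hence $SV_j\subset V_j$ and $\dim V_j\le2j$. Both partial gradients of $\varphi_j$ at $(\hat x_j,\hat y_j)$ belong to $V_j$, because $h_0'(0)=0$. Likewise $\nabla\varphi_0(0,0)=0$.

Put $\gamma=a/102$. We claim that, for sufficiently large $d$, the following event has probability at least $1/2$:

> In every active round $j$, the $\mathcal H$-components of $U^\top x$ and $U^\top y$ lie within $\gamma$ of $\hat x_j$ and $\hat y_j$, respectively.

To prove this, work on the event of Lemma A2. Write $V(s)=V_j$ if $s$ is active round $j$, and $V(s)=V_0$ before the active rounds. We show inductively that both $\mathcal H$-components at round $s$ lie within $C_s\sigma$ of $V(s-1)$, with $C_s$ independent of $d$ and $\sigma$.

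If this holds at round $r$, the $\mathcal H$-components of that round's partial gradients of $\psi_r$ lie within $6C_r\sigma$ of $V(r)$, since $\nabla\varphi_j$ is $4$-Lipschitz. The projection of $U^\top x_s$ or $U^\top y_s$ onto $P_s$ has norm at most $R$. Reading its $\xi_r$ and $\xi_r'$ coordinates shows that its coefficients on the earlier gradients have absolute value at most $R/\iota$. We may therefore take

$$C_s=1+\frac{12R}\iota\sum_{r<s}C_r.$$

Choosing $\sigma$ small and then $d$ large proves the claim. Call such an epoch *successful*.

**Step 3: The logarithm.** Let $(\zeta^x,\zeta^y)$ be the gradient operator of $(\|x\|^2-\|y\|^2)/(2n)+\varphi_j$ at $\hat z_j=(\hat x_j,\hat y_j)$, and let $\varrho_j$ be its norm. With $\mathbf1_j\in\mathbb R^n$ the indicator of $\{1,\ldots,j\}$,

$$\zeta^x=\frac{\hat x_j}n+(I-S^\top)\hat y_j+E^\top(E\hat x_j-a\mathbf1_j),\qquad\zeta^y=\frac{\hat y_j}n-(I-S)\hat x_j.\tag{19}$$

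Row $j$ of both arrays in $\hat z_j$ vanishes, so $\zeta^x_{j,0}=-a$ and $\varrho_j\ge a$. Taking the inner product of (19) with $\hat z_j$ gives

$$\|\hat z_j\|^2/n\le\varrho_j\|\hat z_j\|+na^2/4.\tag{20}$$

Consequently $\|\hat z_j\|/n\le\varrho_j+a/2\le3\varrho_j/2$.

Put $b_j=(I-S)(\hat x_j+\hat y_j)\in V_n$. Using $ES^\top=0$, $SS^\top\hat y_j=\hat y_j$ and $J(I-S)=E$ in (19), we get

$$b_j=\frac{\hat y_j+S\hat x_j}n-\zeta^y-S\zeta^x,\qquad Jb_j-a\mathbf1_j=E\zeta^x-\frac{E\hat x_j}n.$$

Therefore

$$\|b_j\|\le4\varrho_j,\qquad\|Jb_j-a\mathbf1_j\|\le3\varrho_j.\tag{21}$$

Let $\mathcal I$ consist of $k=\lceil n/2\rceil$ indices with the smallest $\varrho_j$, and let $\varrho=\max_{j\in\mathcal I}\varrho_j$. Order $\mathcal I$ increasingly. The matrix $((\mathbf1_j)_i)_{j,i\in\mathcal I}$ is the matrix $A$ of Lemma A1.

The matrix $W=((Jb_j)_i)_{j,i\in\mathcal I}$ factors through $V_n$. The inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$, Lemma 2 and (21) give

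$$\|W\|_*\le\Big(\sum_{j\in\mathcal I}\|b_j\|^2\Big)^{1/2}\|J|_{V_n}\|_F\le4\varrho\sqrt k\sqrt{2n}\le8k\varrho.$$

Every row of $aA-W$ has norm at most $3\varrho$, so $\|aA-W\|_*\le3k\varrho$. Lemma A1 now gives $(ak/\pi)\log(k+1)\le11k\varrho$. Hence at least $n/2$ active rounds satisfy

$$\varrho_j\ge\frac a{35}\log(1+n/2)\ge ca\ell.\tag{22}$$

**Step 4: The Frank–Wolfe gap.** In active round $j$ of a successful epoch, the observed vector $r=G_s(z)$ satisfies $\|r\|\ge(L/5)(\varrho_j-8\gamma)$. Since $vh_0'(v)\ge0$ and $vh_1'(v)\ge-a^2/4$, we also have

$$\langle r,z\rangle\ge-\frac L5\Big(\frac{na^2}4+2\iota R\Big).$$

The set $\mathcal Z$ contains the centered ball of radius $R$. Using $na\le R$ and $\varrho_j\ge a$,

$$g^{\rm FW}\ge\langle r,z\rangle+R\|r\|\ge\frac{LR}5\Big(\varrho_j-\frac a4-8\gamma-2\iota\Big)\ge\frac{LR\varrho_j}{10}.$$

By (22), $g^{\rm FW}\ge cD\sqrt{L\delta}\,\ell$ in at least $n/2$ active rounds.

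**Step 5: The saddle gap.** Consider the unconstrained saddle point of (18) in active round $j$. Both of its blocks lie in $U\mathcal E$. Let $(x^*,y^*)$ be their $\mathcal H$-components. Rows $i>j$ vanish, and the calculation in (20), with zero gradient, gives $\|(x^*,y^*)\|\le na/2$. Each block's remaining component has norm $n\iota$. The point is therefore feasible and is the NE.

Fix a row $i\le j$ and omit its index. With $x_{3n}^*=0$, stationarity reads

$$y_k^*=n(x_k^*-x_{k+1}^*),\qquad(1+1/n)x_0^*+y_0^*=a,$$

$$x_{k+1}^*-2x_k^*+x_{k-1}^*=x_k^*/n^2\qquad(1\le k<3n).$$

Thus $x_k^*$ is a positive multiple of $\sinh(\vartheta(3n-k))$, where $2\cosh\vartheta-2=n^{-2}$ and $0<\vartheta\le1/n$. It follows that $y_0^*\le n\vartheta\coth(3n\vartheta)x_0^*\le2x_0^*$, so $x_0^*\ge a/4$. For $k\le2n$,

$$x_k^*\ge x_0^*\frac{\sinh(n\vartheta)}{\sinh(3n\vartheta)}=\frac{x_0^*}{3+4\sinh^2(n\vartheta)}\ge\frac a{36}.$$

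The array $\hat x_j$ vanishes for $k\ge n$. Hence, for $j\ge n/2$,

$$\|\hat x_j-x^*\|\ge\sqrt{jn}\,a/36\ge na/51.$$

In a successful epoch, the played pair is then at least $na/102$ from the NE. Strong convexity-concavity gives

$$g^{\rm S}\ge\frac L{10n}\Big(\frac{na}{102}\Big)^2\ge c\,\delta N$$

in at least $n/2$ active rounds.

**Step 6: The regrets.** Suppose that a nonnegative gap is at least $\varepsilon$ in at least half of $n$ consecutive rounds. Put $w=\min\{n,\lfloor(1-\rho)^{-1}\rfloor\}\ge H_\rho/10$. Partition these rounds into at most $2n/w$ intervals of length at most $w$. One interval contains at least $w/4$ of the large gaps. Since $\rho^{w-1}\ge1/e$, the regret at its last round is at least $w\varepsilon/(4e)$.

Each epoch is successful with conditional probability at least $1/2$, so almost surely infinitely many are successful. Steps 4 and 5 then give (6) and the bounds on the individual gaps. By Fubini's theorem, some fixed sequence of isometries has this property almost surely over the algorithm's randomness. ∎

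## References

[1] Y. Liu, Z. Yan, W. Mei, and W. Zhao, "Forgetting-factor regret for online zero-sum games," arXiv:2607.07078, 2026.

[2] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[3] Y. Cai and W. Zheng, "Doubly optimal no-regret learning in monotone games," *ICML*, 2023.

[4] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[5] M. Zhang, P. Zhao, H. Luo, and Z.-H. Zhou, "No-regret learning in time-varying zero-sum games," *ICML*, 2022.

[6] I. Anagnostides, I. Panageas, G. Farina, and T. Sandholm, "On the convergence of no-regret learning dynamics in time-varying games," *NeurIPS*, 2023.

[7] Q. Meng and J. Liu, "Online saddle point problem and online convex-concave optimization," arXiv:2312.06957, 2023.

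[8] A. Vyas and B. Bullins, "Online min-max optimization: From individual regrets to cumulative saddle points," arXiv:2602.10565, 2026.

[9] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Math. Oper. Res.*, vol. 48, 2023.

[10] H. Hadiji, S. Sachs, and C. Guzmán, "Tracking solutions of time-varying variational inequalities," arXiv:2406.14059, 2024.

[11] Y. Feng et al., "On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails," *NeurIPS*, 2023.

[12] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, 2021.

[13] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, vol. 63, 2015.

[14] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Math. Notes*, vol. 28, 1980.

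[15] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," *NeurIPS*, 2013.

[16] W. R. Mann, "Mean value methods in iteration," *Proc. Amer. Math. Soc.*, vol. 4, 1953.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[18] A. Kiselev, F. Nazarov, and A. Volberg, "Global well-posedness for the critical 2D dissipative quasi-geostrophic equation," *Invent. Math.*, vol. 167, 2007.

[19] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM J. Optim.*, vol. 20, 2010.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[21] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," *SODA*, 2023.
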